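# On Adding Regions to Junction Graphs: Monotone Node Marginals for Ferromagnets in Positive Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Region pursuit selects clusters for generalized belief propagation (GBP) on three premises: a new region improves the marginals, the change in free energy measures this improvement, and that change can be computed locally. We study these premises for binary pairwise models with nonnegative couplings and positive fields, on any graph and at any interaction strength. The region graphs must be of "junction type"; for loop regions it suffices that no node is enclosed by loops. We prove that adding a region then never increases the error of any node marginal. Moreover, the decrease in average error and the decrease in free energy per node bound each other, up to a squared logarithm and a factor that depends only on the smallest field. Up to such factors, the junction graph of lowest free energy in any family therefore has the best marginals. For loops that share no edge with earlier regions we also bound the true gain above and below by the local score. An example shows that monotonicity can fail when a node is enclosed, even if the region graph is non-singular.

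## 1 INTRODUCTION

GBP refines belief propagation (BP) by treating clusters of variables, called regions, jointly [Yedidia et al., 2005]. Its accuracy depends on which regions are used. The region pursuit algorithm of [Welling, 2004] starts from the Bethe approximation and repeatedly adds the region that changes the free energy most. It assumes that every new region helps, that changes in the free energy reflect changes in the marginals, and that distant messages may be frozen while a candidate is scored. On grids with positive couplings and fields it made the same choices as an oracle that knew the true marginals.

On complete graphs, however, additional regions eventually did harm. Later work responded with structural criteria such as non-singularity [Welling et al., 2005] and tree-robustness [Gelfand and Welling, 2012]. These ensure correct behavior for special interactions, but they do not compare the marginals of two region graphs on a given model. For ferromagnets it is known that the Bethe approximation overestimates the magnetization [Krinsky, 1975] and underestimates the partition function [Ruozzi, 2012]. Recently [Watanabe, 2026, Theorem 6.9] compared the magnetization of a node with that of its lifts in a covering graph. The qualitative covering inequality used below is a comparison of this kind, and we do not claim it as new.

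In this paper we ask: *when does a new region improve the marginals, and does the free energy reveal by how much?* We answer this for ferromagnets in positive fields and for region graphs that reduce to junction graphs. No node marginal gets worse, and the total gain is equivalent to the gain in free energy up to a squared logarithm and a factor set by the smallest field (Theorem 1). The equivalence is uniform in the graph, the couplings and the sizes of the regions. To our knowledge it is new even when BP is compared with exact inference. Theorem 2 justifies frozen messages for loops that share no edge with earlier regions. The results do not cover a grid with all of its squares added.

## 2 REGION GRAPHS AND JUNCTION GRAPHS

Let $G=(V,E)$ be a graph with $n$ nodes and variables $x_i=\pm1$. A *ferromagnet* will be a model

$$p(x)=\frac1Z\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad J_{ij}\ge0,\quad h_i>0. \quad (1)$$

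We write $m_i=\langle x_i\rangle$, $x_B=\prod_{i\in B}x_i$ and $w_i=\tanh h_i$. The $L_1$ distance between two distributions of $x_i$ is the absolute difference of their means. We use four classical facts, of which the first three also allow zero fields.

**GKS** [Kelly and Sherman, 1968]: Every $\langle x_B\rangle$ is nonnegative and nondecreasing in all couplings and fields.

**GHS** [Griffiths et al., 1970]: $\partial^2m_i/\partial h_j\partial h_k\le0$ for all $i,j,k$.

**FKG** [Grimmett, 2006, Chapter 2]: Under a positive log-supermodular distribution on binary variables, such as Eq.1, increasing functions are nonnegatively correlated. This remains true after fixing some variables, and the conditional mean of an increasing function is increasing in the fixed values.

**LY** [Lee and Yang, 1952]: $Z\ne0$ for complex fields with $\mathrm{Re}\,h_i>0$ for all $i$.

A region is a nonempty subgraph of $G$. A region graph (RG) is a directed acyclic graph with arrows from regions to subregions. The regions containing a given node $i$ or edge $e$ must form connected graphs $RG(i)$ and $RG(e)$. The counting numbers are $c_r=1-\sum_{s\in Anc(r)}c_s$. For beliefs $b_r$ that agree along the arrows, the free energy is

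$$\mathcal F=\sum_rc_r\mathcal F_r,\qquad \mathcal F_r=-\sum_{ij\in r}J_{ij}\langle x_ix_j\rangle_{b_r}-\sum_{i\in r}h_i\langle x_i\rangle_{b_r}-H(b_r). \quad (2)$$

A *junction graph* $R$ [Aji and McEliece, 2001] is a finite undirected graph whose vertices and links are labeled by regions. The label of a link is contained in the labels of both its ends. For every node $i$ and edge $e$ of $G$, the vertices and links containing it must form a nonempty tree, $R(i)$ or $R(e)$. Vertices have counting number $1$ and links $-1$. The graph $R$ itself may have many cycles.

**Definition:** *$R'$ "refines" $R$ if each vertex $r$ of $R$ can be mapped to a vertex $\phi(r)$ of $R'$ that contains it, and each link $rs$ to a walk from $\phi(r)$ to $\phi(s)$ all of whose links contain the label of $rs$.*

Walks of length zero are allowed. The single vertex labeled $G$, which represents exact inference, therefore refines every junction graph.

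**Definition:** *An RG is of "junction type" if arrows can be deleted so that, ignoring directions, every $RG(i)$ becomes a tree while every set $\{r\}\cup Anc(r)$ stays connected. Here ancestors are taken before the deletion.*

**Lemma 1:** *In an RG of junction type, label each remaining arrow by its child. The result is a junction graph with the same consistent beliefs and the same free energy. If adding regions gives another RG of junction type, the new junction graph refines the old one.*

**Proof:** The ends of a deleted arrow are still joined through ancestors of its child. Hence no constraint is lost, and each $RG(e)$ stays connected and is a tree. Let $\pi_s$ be the number of remaining parents of $s$. The set $\{r\}\cup Anc(r)$ is a subtree of $RG(i)$ for any $i\in r$, and it contains all parents of its members. So the numbers $1-\pi_s$ sum to $1$ over this set. Induction gives $c_r=1-\pi_r$, and the free energies agree.

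For the last claim let $\phi$ be the identity. The ends of an old arrow are joined in the new junction graph through ancestors of its child. □

**Example:** Start from the Bethe RG and add loops as parents of their edges. At a node $i$, form the multigraph whose vertices are the edges at $i$, in which each loop through $i$ joins the two edges it uses. Call $i$ *enclosed* if this multigraph has a cycle. If no node is enclosed, the RG is of junction type: keep one arrow into $i$ from each component. On a square grid this allows any set of squares that omits at least one square at each interior node, for instance 40 of the 49 squares of the $8\times8$ grid.

To run GBP on $R$, assign each coupling and field to one vertex that contains it. Let $\psi_r$ be the product of the factors assigned to $r$. Starting from uniform messages, update in parallel

$$M_{r\to s}(x_{rs})\propto\sum_{x_r\setminus x_{rs}}\psi_r\prod_{t\ne s}M_{t\to r}. \quad (3)$$

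The beliefs are $b_r=\psi_r\prod_tM_{t\to r}/Z_r$ and $b_{rs}=M_{r\to s}M_{s\to r}/Z_{rs}$. At a fixed point they are consistent, and substitution in Eq.2 gives

$$-\mathcal F=\sum_r\log Z_r-\sum_{rs}\log Z_{rs}. \quad (4)$$

The derivative of the right side with respect to $\log M_{s\to r}(x_{rs})$ is $b_r(x_{rs})-b_{rs}(x_{rs})$, which vanishes at a fixed point.

## 3 UNWRAPPING OPERATIONS

A $k$-cover of a graph has $k$ copies of each vertex and replaces each link by a perfect matching. A cover of $R$ induces a cover of $G$ as follows. Since $R(i)$ is a tree, its preimage consists of $k$ disjoint copies, and we take these as the lifts of $i$. Each copy of $R(ij)$ lies in one copy of $R(i)$ and one copy of $R(j)$, and we join those lifts by an edge. Couplings and fields are inherited. The cover of $R$ is then a junction graph for the induced model.

Applied to the universal cover of $R$, this construction gives a possibly infinite *unwrapped model* $U$. The next result adapts an argument of [Dembo and Montanari, 2010] from trees to such models.

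**Proposition 1: Unwrap**
*For a ferromagnet, Eq.3 converges to a positive fixed point. Its node means $m_i^R$ are continuous in $h$, and its free energy satisfies $\partial\mathcal F^R/\partial h_i=-m_i^R$. Consider models $\tilde G$ induced by $k$-covers of $R$ whose girth tends to infinity. Then the means of the lifts of $i$ converge uniformly to $m_i^R$, and $k^{-1}\log Z(\tilde G)\to-\mathcal F^R$.*

**Proof:** The universal cover of $R$ is a junction tree for $U$. After $t$ rounds, each message or belief is therefore a marginal of a model that keeps finitely many couplings and fields of $U$. These models grow with $t$, so all moments converge by GKS. Conditional probabilities of single variables are bounded away from zero. The limit is thus a positive fixed point.

Fix a lift $o$ of $i$, and let $B_t$ be the ball of radius $t$ around it in $U$. Let $f_t$ be the mean of $x_o$ in the model induced on $B_t$. Let $g_t$ be its mean when all variables outside $B_t$ are fixed to $+1$, which adds the fields $\eta_v=\sum_{y\notin B_t}J_{vy}$. By GKS, $f_t\uparrow m_i^R$.

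In $B_{t+1}$, delete the edges between nodes outside $B_t$. Split each such node $y$ into one leaf per remaining edge, each with field $h_y/\deg y$. By GKS this does not increase the mean of $x_o$. Summing out a leaf adds the field $\operatorname{artanh}(\tanh J_{vy}\tanh(h_y/\deg y))$ to its neighbor $v$. This is at least $\theta J_{vy}$, for a constant $\theta\in(0,1]$ that depends only on Eq.1. Concavity (GHS) now gives

$$f_{t+1}\ge(1-\theta)f_t+\theta g_t,$$

so $g_t-f_t\le(f_{t+1}-f_t)/\theta\to0$. When the girth is large, the radius-$t$ ball around any lift of $i$ in $\tilde G$ is a copy of $B_t$. By GKS the mean of that lift lies in $[f_t,g_t]$. This proves convergence of the means.

In each finite model that defines a message, a node mean is concave in $h_j$ and lies in $[0,1]$. Its derivative therefore lies in $[0,1/h_j]$. The functions $\sum_{v\in B}x_v\pm x_B$ are increasing, so FKG gives $|\partial\langle x_B\rangle/\partial h_j|\le|B|/h_j$. The limiting messages are hence locally Lipschitz in $h$. Since Eq.4 is stationary in the messages, $\partial\mathcal F^R/\partial h_i=-m_i^R$.

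Finally put $\Gamma=\sum J_{ij}+\sum h_i$ and add $s$ to all fields. As $m_i^R\ge\tanh s$, Eq.2 shows that $-\mathcal F^R-\Gamma\to0$ when $s\to\infty$. Therefore

$$-\mathcal F^R=\Gamma+\int_0^\infty\sum_i\big(1-m_i^R(h+s)\big)\,ds. \quad (5)$$

The same identity holds for $k^{-1}\log Z(\tilde G)$, with means averaged over the lifts. Dominated convergence proves the last claim. □

The integral in Eq.5 lies between $0$ and $n\int_0^\infty(1-\tanh s)\,ds=n\log2$. All the free energy differences below are thus at most $n\log 2$.

**Proposition 2: Lift**
*Suppose $R'$ refines $R$. There are finite covers of $R'$ and of $R$, both of arbitrarily large girth, whose induced models $G'$ and $G''$ have the following property: $G''$ is obtained from $G'$ by a sequence of 2-covers.*

**Proof:** Every finite graph has a sequence of 2-covers with girth tending to infinity (see [Csikvári, 2017]). Indeed, a 2-cover creates no shorter cycles, a random one preserves the expected number of shortest cycles, and the trivial one doubles it. So some 2-cover reduces that number.

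Take a $k$-cover of $R'$ with large girth. It is described by a permutation on each link. Give each link of $R$ the product of the permutations along its walk in $R'$. This defines a $k$-cover $\tilde R$ of $R$.

The map $(r,a)\mapsto(\phi(r),a)$ sends each copy of $R(i)$ into a single copy of $R'(i)$, because the walks for the links of $R(i)$ stay inside $R'(i)$. Fixing one $r\in R(i)$ shows that this is a bijection between the copies. The same holds for edges of $G$, and incidences are preserved. Thus $\tilde R$ induces the same model $G'$. Now apply 2-covers to $\tilde R$ until its girth is large. □

## 4 DOUBLE COVERS

By the previous section, it remains to compare a model with its 2-covers. We begin with a version of the entropy proof of the inequality of [Loomis and Whitney, 1949], in which FKG takes the place of independence.

**Lemma 2:** *Let $P$ be a positive log-supermodular distribution on binary variables, divided into blocks $z_1,\dots,z_N$. Let $f\ge0$ be increasing with $E_Pf>0$, and put $Q=fP/E_Pf$. Then*

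$$KL(Q\|P)\le\sum_k\log\frac{E_P[f\mid z_k=\mathbf 1]}{E_Pf}.$$

**Proof:** Let $f_k=E_P[f\mid z_1,\dots,z_k]$ and $g_k=E_P[f\mid z_1,\dots,z_{k-1},z_k=\mathbf 1]$. By FKG, $f_k\le g_k$ and $g_k$ is increasing. Jensen's inequality gives

$$KL(Q\|P)=\sum_kE_Q\log\frac{f_k}{f_{k-1}}\le\sum_k\log E_Q\frac{g_k}{f_{k-1}}\le\sum_k\log\frac{E_Pg_k}{E_Pf}.$$

By FKG again, $E_Pg_k\le E_P[g_k\mid z_k=\mathbf 1]=E_P[f\mid z_k=\mathbf 1]$. □

**Proposition 3: Double**
*Let $\tilde G$ be a 2-cover of a ferromagnet, and let $\tilde m_i$ be the common mean of the two lifts of $i$. Then $\tilde m_i\ge m_i$ for all $i$, and*

$$0\le\log Z-\tfrac12\log\tilde Z\le2\sum_i\frac{\tilde m_i-m_i}{w_i}. \quad (6)$$

**Proof:** Put $\epsilon_{ij}=-1$ if the two lifts of edge $ij$ cross, and $\epsilon_{ij}=1$ otherwise. As in [Lebowitz, 1974], let $s_i$ and $d_i$ be half the sum and half the difference of the two lifts of $x_i$. The exponent of the cover becomes

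$$2\sum J_{ij}(s_is_j+\epsilon_{ij}d_id_j)+2\sum h_is_i.$$

Let $A$ be the set of nodes whose lifts agree. Then $s=\pm1$ and $d=0$ on $A$, and the reverse holds outside $A$. Hence $\tilde Z=\sum_AY(A)N_\epsilon(A)$. Here $Y(A)$ is the partition function on $A$ with parameters $(2J,2h)$, and $N_\epsilon(A)$ is the one on $V\setminus A$ with parameters $(2\epsilon J,0)$. The choice $\epsilon\equiv1$ gives $Z^2$. Define

$$P(A)=\frac{Y(A)N_1(A)}{Z^2},\qquad \chi(A)=\frac{N_\epsilon(A)}{N_1(A)},\qquad Q=\frac{\chi P}{E_P\chi}.$$

Then $\tilde Z/Z^2=E_P\chi$, and $Q$ is the distribution of $A$ in the cover.

The distribution $P$ is log-supermodular. To see this, consider the log partition function on $V$ with parameters $(2J_{ij}t_it_j,\,2h_it_i)$ for $t\in[0,1]^V$. Its mixed derivatives in $t$ are nonnegative by GKS. At $t=1_A$ it equals $\log Y(A)+|V\setminus A|\log2$. The same argument, with zero fields and $t=1_{V\setminus A}$, applies to $N_1$.

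Next we show that $\chi$ is increasing. Discard edges with $J_{ij}=0$. Let $\varphi$ be the random-cluster distribution on edge sets $\omega$, with edge parameters $1-e^{-4J_{ij}}$ and a factor 2 per connected component. It is log-supermodular [Grimmett, 2006, Chapter 3]. Let $\varphi_A$ be $\varphi$ conditioned on the absence of all edges meeting $A$. Call $\omega$ *balanced* if $\epsilon$ has product $1$ on each of its cycles. In the expansion of $N_\epsilon$, the constraints $d_id_j=\epsilon_{ij}$ for $ij\in\omega$ have two solutions per component if $\omega$ is balanced, and none otherwise. Thus

$$\chi(A)=\varphi_A(\omega\text{ is balanced})\in(0,1].$$

Removing edges preserves balance, so $\chi$ is increasing by FKG. The bound $\chi\le1$ gives the left side of Eq.6.

Let $\mu_i(A)$ be the mean of $s_i$ given $A$, so that $m_i=E_P\mu_i$ and $\tilde m_i=E_Q\mu_i$. By GKS, the function $\mu_i(A)-w_i1[i\in A]$ is increasing. Write $P_i=P(i\in A)$ and $Q_i=Q(i\in A)$. Then FKG gives

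$$\tilde m_i-m_i\ge w_i(Q_i-P_i)\ge0. \quad (7)$$

It remains to bound $-\log E_P\chi=KL(Q\|P)-E_Q\log\chi$. Note that $E_P[\chi\mid i\in A]/E_P\chi=Q_i/P_i$. By Lemma 2, the first term is at most $\sum_i\log(Q_i/P_i)$.

For the second term, apply Lemma 2 to $\varphi_A$. Let the variables indicate absent edges, let $f$ indicate balance, and form blocks by assigning each edge to one of its endpoints. The absence of all edges at $i$ makes balance at least as likely as the absence of block $i$. Therefore

$$-\log\chi(A)\le\sum_i\log\frac{\chi(A\cup i)}{\chi(A)}.$$

Averaging over $Q$, and using Jensen's inequality and then FKG,

$$-E_Q\log\chi\le\sum_i\log\frac{E_P\,\chi(A\cup i)}{E_P\chi}\le\sum_i\log\frac{Q_i}{P_i}.$$

Two independent copies of $x_i$ agree with probability $P_i\ge\frac12$, so $\log(Q_i/P_i)\le2(Q_i-P_i)$. Hence $-\frac12\log E_P\chi\le2\sum_i(Q_i-P_i)$, and Eq.7 completes the proof. □

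The same representation gives a standard property that we will need for the local score.

**Corollary:** *For nonnegative fields, the cavity field $\gamma_i=\operatorname{artanh}m_i-h_i$ is independent of $h_i$. It is nondecreasing and concave along every nonnegative direction of the other fields.*

**Proof:** Independence of $h_i$ is immediate from Eq.1. For $j\ne i$,

$$\frac{\partial\gamma_i}{\partial h_j}=\frac{\mathrm{Cov}(x_i,x_j)}{\mathrm{Var}(x_i)}=E_P\big[\langle d_id_j\rangle_A\mid i\notin A\big],$$

where $\langle\cdot\rangle_A$ is the mean given $A$ with $\epsilon\equiv1$. By GKS, $\langle d_id_j\rangle_A$ is nonnegative and decreasing in $A$. Raising $h_k$ multiplies $P$ by an increasing function, since $\partial\log Y/\partial h_k=2\mu_k$. By FKG the derivative can only decrease. □

Define $L(x)=x\log_2^2(16/x)$ with $L(0)=0$. This function is continuous and increasing on $[0,1]$.

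**Proposition 4: Tower**
*Let $\tilde G$ be a $k$-cover of a ferromagnet, obtained by a sequence of 2-covers. Put $\Phi=\log Z-k^{-1}\log\tilde Z$, and let $m_i+\Delta_i$ be the average mean of the lifts of $i$. Then*

$$\Delta_i\ge0,\qquad 0\le\Phi\le2\sum_i\frac{\Delta_i}{w_i},\qquad\sum_iw_i\Delta_i\le3nL(\Phi/n). \quad (8)$$

**Proof:** The first two claims follow by adding Proposition 3 along the sequence, dividing each step by the current number of copies.

For the third, replace $h_i$ by $h_i+sw_i$ with $w_i$ held fixed, and put $D(s)=\sum_iw_i\Delta_i(s)=-\Phi'(s)$. By the first two claims, $D\ge0$ on $[0,1]$ and $\int_0^1D\le\Phi$. We may assume $\Phi>0$, since otherwise $D$ vanishes.

For fields with positive real parts write $Z=e^{h_i}Z_++e^{-h_i}Z_-$. Applying LY to the model with $x_i=+1$ gives $Z_+\ne0$. Since $Z\ne0$ whenever $\mathrm{Re}\,h_i>0$, we have $|Z_-|\le|Z_+|$ and hence $|m_i|\le\coth(\mathrm{Re}\,h_i)$. The same holds in $\tilde G$.

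On the disc $|s-\frac12|\le1$ the shifted fields have real parts at least $h_i/2$, and $\tanh h_i\coth(h_i/2)\le2$. So $D$ is analytic there with $|D|\le4n$. Let $N=\lceil\log_2(8n/\Phi)\rceil$, and let $q$ be the Taylor polynomial of $D$ at $\frac12$ of degree $N-1$. By Cauchy's estimates, $|D-q|\le8n2^{-N}\le\Phi$ on $[0,1]$. Thus $\int_0^1|q|\le2\Phi$.

Expand $q$ in Legendre polynomials on $[0,1]$. The $j$-th one is bounded by 1 and has squared norm $1/(2j+1)$. Hence

$$|q(0)|\le\sum_{j<N}(2j+1)\int_0^1|q|\le2N^2\Phi.$$

It follows that $D(0)\le3N^2\Phi\le3nL(\Phi/n)$. □

## 5 ADDING REGIONS

We can now prove the main result. By Lemma 1 it applies whenever a region is added to an RG and both the old and the new RG are of junction type.

**Theorem 1: Improvement**
*Consider a ferromagnet with positive fields, and junction graphs $R$ and $R'$ such that $R'$ refines $R$. Put $\Delta_i=m_i^R-m_i^{R'}$ and $\Delta\mathcal F=\mathcal F^R-\mathcal F^{R'}$. Then for every node $i$,*

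$$m_i\le m_i^{R'}\le m_i^R, \quad (9)$$

*so that $\Delta_i$ is the decrease of the $L_1$ error at $i$. Moreover,*

$$0\le\Delta\mathcal F\le2\sum_i\frac{\Delta_i}{w_i},\qquad\sum_iw_i\Delta_i\le3nL(\Delta\mathcal F/n). \quad (10)$$

**Proof:** Apply Proposition 4 to the models $G'$ and $G''$ of Proposition 2, and divide by the number of copies of $G$ in $G'$. Let the girths tend to infinity. By Proposition 1, Eq.8 turns into $\Delta_i\ge0$ and Eq.10. Since the exact junction graph refines $R'$, we also obtain $m_i\le m_i^{R'}$. □

In particular, junction graphs that refine each other have the same node means and free energy.

Next we consider frozen messages. Take an RG of junction type that was built from the Bethe RG. Let $C$ be a loop none of whose edges lies in an added region. Adding $C$ as a parent of its edges preserves junction type: at each node of $C$, delete one of the two arrows coming from edges of $C$.

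For $i\in C$, let $a_i$ be $h_i$ plus the field that the current messages exert on $i$ from outside $C$. Let $\lambda_1(a)>\lambda_2(a)\ge0$ be the eigenvalues of the transfer matrix around $C$ with fields $a$. The isolated loop has partition function $\lambda_1+\lambda_2$. By Proposition 1, applied to its cyclic covers, its Bethe value is $\lambda_1$. Counting the frozen messages as potentials, we define the *local score*

$$\ell(a)=\log\big(1+\lambda_2(a)/\lambda_1(a)\big).$$

**Theorem 2: Back-Reaction**
*In this situation, for a ferromagnet with positive fields, put $\kappa=\sum_{i\in C}\sum_{j:\,ij\notin C}J_{ij}$. The gain from adding $C$ satisfies*

$$\ell(a)\le\Delta\mathcal F\le e^{2\kappa}\ell(a).$$

**Proof:** Let $R_0$ be the junction graph with the edges of $C$ removed. Up to mutual refinement, both approximations consist of $R_0$ and a junction graph for $C$, joined by one link $\{i\}$ for each $i\in C$. We assign the fields to $R_0$. Put $\Lambda=\log\lambda_1$ and $\Lambda'=\log(\lambda_1+\lambda_2)$. For field vectors $y>0$ and $v\ge0$ on $C$, define

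$$T_i(v)=\operatorname{artanh}m_i^{R_0}(h+v)-v_i,\qquad S_i(y)=\operatorname{artanh}\partial_i\Lambda(y)-y_i,$$

$$\Psi(y,v)=-\mathcal F^{R_0}(h+v)+\Lambda(y)-\sum_{i\in C}\log2\cosh(y_i+v_i).$$

Define $S'$ and $\Psi'$ in the same way from $\Lambda'$. The maps $T-h$, $S$ and $S'$ are limits of cavity fields. They are therefore nonnegative, bounded, nondecreasing, and concave along nonnegative directions. They are continuous by Proposition 1, and $S'\le S$ by Theorem 1.

In the unwrapped model, each lift of a node of $C$ separates its two loop edges from its other edges. Summing out either side leaves a field on that node. By GKS the limits over growing sub-models may be taken in any order. So at the old fixed point, the two parts carry the GBP limits for fields $h+u$ and $a$, where $u=S(a)$ and $a=T(u)$. Eq.4 then gives $-\mathcal F^R=\Psi(a,u)$. Likewise $-\mathcal F^{R'}=\Psi'(a',u')$, where $u'=S'(a')$ and $a'=T(u')$.

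Each of these two systems has only one solution. If $y$ and $\bar y$ both solved $y=T(S(y))$, with $\theta=\min_i\bar y_i/y_i<1$, then concavity would give $\bar y\ge T(\theta S(y))\ge\theta y+(1-\theta)h$. This contradicts the choice of $\theta$. The argument for $S'$ is identical.

We now follow a monotone path, in the manner of [Koehler, 2019]. Start from $(y_0,v_0)=(a,u)$, and iterate $v_{t+1}=S'(y_t)$ and $y_{t+1}=T(v_{t+1})$. Since $S'\le S$, both sequences decrease, so they converge to $(a',u')$. The partial derivatives of $\Psi'$ are

$$\partial_{v_i}\Psi'=\tanh(T_i(v)+v_i)-\tanh(y_i+v_i),$$
$$\partial_{y_i}\Psi'=\tanh(y_i+S_i'(y))-\tanh(y_i+v_i).$$

While $v$ moves from $v_t$ to $v_{t+1}$ we have $T(v)\le y_t$. While $y$ moves from $y_t$ to $y_{t+1}$ we have $S'(y)\le v_{t+1}$. Hence $\Psi'$ never decreases along the path, and

$$\Psi'(a',u')\ge\Psi'(a,u)=\Psi(a,u)+\ell(a).$$

Starting instead from $(a',u')$ and iterating with $S$, the sequences increase to $(a,u)$ and the corresponding derivatives of $\Psi$ are nonnegative. This gives $\Psi(a,u)\ge\Psi'(a',u')-\ell(a')$. Thus $\ell(a)\le\Delta\mathcal F\le\ell(a')$.

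Finally, $\lambda_1\lambda_2$ does not depend on the fields, and $|\partial_i\log\lambda_1|\le1$. Both $a_i$ and $a_i'$ lie between $h_i$ and $h_i+\sum_{j:\,ij\notin C}J_{ij}$. So $\lambda_2/\lambda_1$ changes by a factor of at most $e^{2\kappa}$, which implies $\ell(a')\le e^{2\kappa}\ell(a)$. □

### 5.1 GUARANTEES FOR REGION PURSUIT

Let $w=\min_iw_i$, and let $\mathrm{err}(R)$ be the average $L_1$ error of the node marginals. As in [Welling, 2004], we compare three rules for selecting a candidate. **OPT** minimizes the true error, **RP+** maximizes the change in free energy, and **RP** maximizes the local score.

**Corollary:** *Consider a ferromagnet with positive fields.*

*(i) In any finite family of junction graphs, the member $\hat R$ of lowest free energy satisfies*

$$\mathrm{err}(\hat R)\le6w^{-2}L\big(\min_R\mathrm{err}(R)\big).$$

*(ii) Suppose the current RG is of junction type and every candidate preserves this. If one step of OPT reduces the error by $g^*$ and one step of RP+ reduces it by $g$, then $g\ge0$ and $g^*\le6w^{-2}L(g)$.*

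*(iii) If all candidates are loops as in Theorem 2, the same holds for RP with the bound multiplied by the largest $e^{2\kappa}$.*

**Proof:** If $f,g\in[0,1]$ and $f\le cg$ with $c\ge1$, then $L(f)\le cL(g)$. For $f\le g$ this follows from monotonicity, and for $f>g$ by comparing the logarithms.

For (i), put $f(R)=(\mathcal F^R+\log Z)/n$. Theorem 1 with the exact junction graph gives $f(R)\le2\,\mathrm{err}(R)/w$ and $\mathrm{err}(R)\le3L(f(R))/w$. Combine these with $f(\hat R)\le f(R)$.

For (ii), let $f^*$ and $f$ be the free energy gains per node of the two choices. Then $g^*\le3L(f^*)/w$ and $f^*\le f\le2g/w$. For (iii), Theorem 2 replaces $f^*\le f$ by $f^*\le e^{2\kappa}f$. □

The members of the family in (i) need not refine one another. Unrelated choices of regions can thus be ranked without access to the true marginals.

## 6 EXAMPLES

We first check how sharp Eq.10 is, and then show that the restriction to junction type cannot simply be dropped.

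**Example:** Let $G$ be one loop with uniform $J$ and $h$, and compare BP with exact inference. Put $\rho=\lambda_2/\lambda_1$. Then $\Delta\mathcal F=\log(1+\rho)$, and differentiating in $h$ gives $\sum_i\Delta_i=2n\,m^{BP}\rho/(1+\rho)$.

For fixed $J>0$ and $h\to0$, the ratio $\sum_i\Delta_i/\Delta\mathcal F$ is of order $h$. For $J\to\infty$ we have $\rho\to e^{-2nh}$, and for large $n$ the ratio is asymptotic to $h^{-1}\log(n/\Delta\mathcal F)$. So both factors $w_i$ in Eq.10 are needed, as is at least one logarithm.

An RG of loops is non-singular if its loops can be removed one at a time, each having an edge that lies in no other remaining loop [Welling et al., 2005, Theorem 8].

**Proposition 5: Enclosure**
*There are a ferromagnet with positive fields and two non-singular RGs that differ by one loop, such that at the minimum of the free energy the larger RG has a strictly worse marginal at some node.*

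**Proof:** Take a triangle $1,2,3$ with couplings $1$ and fields $0.05$. Join its nodes by couplings $0.1$ to a hub $0$ with a small field $h_0>0$. Add nodes $y_1,\dots,y_{2k}$, at first with zero fields. Attach the odd ones to node $0$ and the even ones to node $1$, by couplings $K$. Add edges of coupling zero from the hub to the even ones, and along the path $y_1,\dots,y_{2k}$. Use all triangles through the hub as loops.

The entropy in Eq.2 is then $H(x_0)$ plus the Bethe entropy of the rest given $x_0$. Given $x_0$, the nonzero couplings form only one cycle. On such graphs the Bethe free energy has a positive definite Hessian [Watanabe and Fukumizu, 2009]. Each edge of coupling zero adds its mutual information. The minimum is therefore unique and nondegenerate.

Put $g(t)=(\sinh^2t+e^{-4})^{1/2}$ and $\lambda(t)=\cosh t+g(t)$. Subscripts $\pm$ denote values at $t=0.05\pm0.1$. At the minimum, $b(x_0=\pm1)\propto e^{\pm h_0}\lambda_\pm^3$, and $x_1$ has conditional variances $e^{-4}/g_\pm^2$. The true weights carry the additional factors $1+(1-e^{-4})^3/\lambda_\pm^6$. Since $\lambda_+>\lambda_-$, the approximation strictly overestimates $m_0$.

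Let $\rho\in(0,1)$ be the correlation coefficient of $x_0$ and $x_1$ under $b$, and let $\beta=b(x_0=1)$. As $h_0$ varies, $\rho^{-2}-1$ is proportional to $g_+^{-2}/(1-\beta)+g_-^{-2}/\beta$. So $\partial\rho/\partial h_0>0$ exactly when

$$e^{2h_0}\lambda_+^3/g_+<\lambda_-^3/g_-.$$

The even function $\lambda^3/g$ has logarithmic derivative $(\sinh t/g)(3-\cosh t/g)$. This is negative on $[0.05,0.15]$, where $g<0.21$. The condition thus holds for small $h_0$.

Now add an edge $y_1y_{2k}$ of small coupling $\varepsilon$, contained in no triangle region. Compare the RGs without and with the loop $y_1,\dots,y_{2k}$. Both are non-singular. Minimize first over the beliefs of the new edge and loop. At $\varepsilon=0$, the ends of the path become independent in the first RG, and the loop belief becomes the Markov chain along the path in the second. In both cases the remaining function is the free energy above.

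By the implicit function theorem, the two minima are smooth in $(\varepsilon,h_0)$, and

$$\Delta\mathcal F=\varepsilon\,\mathrm{Cov}_{\rm chain}(y_1,y_{2k})+O(\varepsilon^2).$$

This covariance is smooth in $h_0$ and in $\tanh K\in[0,1]$. At $\tanh K=1$ it equals $\sigma_0\sigma_1\rho^{2k-1}$, where $\sigma_i$ is the standard deviation of $x_i$ under $b$. Its derivative in $h_0$ is therefore positive if we choose $k$, and then $K$, large enough.

Since $\partial\mathcal F/\partial h_0$ is minus the estimate of $m_0$, adding the loop raises that estimate for small $\varepsilon>0$. It was already too high. These strict inequalities persist when the nodes $y_j$ receive small positive fields. □

## 7 DISCUSSION

For ferromagnets in positive fields, refining a junction graph can only move each node marginal towards its true value, and never past it. The free energy measures the total movement up to a squared logarithm and a factor set by the smallest field. Within this class, computational cost is the only reason to stop adding regions.

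Several questions remain. Proposition 5 rules out an extension to all non-singular region graphs, but we do not know whether Eq.9 holds for arbitrary sets of bounded faces of a planar graph. That case would cover the whole grid experiment of [Welling, 2004]. Theorem 2 does not treat loops that share edges with earlier regions. The guarantees for region pursuit concern a single step, and do not compare the greedy sequence with the best set of regions of the same size. Finally, our example requires only one of the two logarithms in Eq.10.
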